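# On Companion Splittings and Order-Optimal Additive Gauss–Seidel Preconditioners for Positive Definite Systems on Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real symmetric positive definite matrix of order $n$ with diagonal $D$. Suppose that the unknowns of $Ax=b$ have been distributed over $p\le n$ processors, at most $2n/p$ to each, and ordered in an arbitrary way. We prove that there is always a second distribution and ordering, a *companion* of the first, such that the average $M^{-1}$ of their forward and backward Gauss–Seidel sweeps satisfies
$$c\,(D+A/p)^{-1}\preceq M^{-1}\preceq 2\,(D+A/p)^{-1},$$
where $c>0$ is an absolute constant. No average of any number of such sweeps exceeds the upper bound. The preconditioned condition number is $O(p/\lambda_1)$, where $\lambda_1$ is the smallest eigenvalue of $D^{-1}A$. Without the companion it can be of order $n^2/(p\lambda_1)$. If the companion may use only $\ell\le\lceil n/p\rceil$ unknowns per processor, we obtain $O(p/(\theta^2\lambda_1))$ with $\theta=\min\{1,p(\ell+1)/n\}$, and we show that this order cannot be improved in the worst case. The same companion serves the SOR sweeps for all $0<\omega<2$, with constants that are uniform for $\omega\le1$. The companion depends on $A$ and comes from the solution of the Kadison–Singer problem. The value of $c$ that we obtain is very small.

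**Key words and phrases:** multisplitting methods, additive preconditioners, m-step preconditioners, successive overrelaxation (SOR) method, orderings, Kadison–Singer problem.

**AMS (MOS) Subject Classifications:** 65F10, 65F08, 15A60.

## 1 Introduction

We consider the linear system
$$Ax=b, \tag{1.1}$$
where $A=(a_{ij})\in\mathbb R^{n,n}$ is symmetric positive definite with diagonal $D$. A multisplitting method [12] uses several splittings $A=M_k-N_k$ at once and approximates $A^{-1}$ by
$$M^{-1}=\sum_k D_kM_k^{-1}, \tag{1.2}$$
where the $D_k$ are nonnegative diagonal matrices with sum $I$. The average of a forward and a backward SOR sweep is the SOR-additive preconditioner of Adams and Ong [1]. Hadjidimos and Yeyios [5] allowed any number of pairs $M_k,M_k^T$ with equal weights. They proved that the associated m-step preconditioners are positive definite when the splittings are P-regular, and they found the optimum $\omega$ for one SOR pair and a 2-cyclic matrix. Their results leave open which splittings should be combined, how many are needed, and how much can be gained. We answer these questions, up to absolute constants, for point Gauss–Seidel splittings on $p$ processors.

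A *list* is a sequence of distinct indices from $\{1,\dots,n\}$. A *layer* $\sigma$ consists of $p$ disjoint, possibly empty, lists, one for each processor. Its *length* is that of its longest list. It is *complete* if every index occurs in it, and *balanced* if it is complete and has length at most $2n/p$. Let $L_\sigma$ have entry $a_{ij}$ in position $(i,j)$ when $j$ precedes $i$ in the same list, and zero otherwise. Let $\Pi_\sigma$ be the coordinate projection on the indices that occur in $\sigma$. For $0<\omega<2$ put
$$P_\sigma=\omega^{-1}D+L_\sigma,\qquad B_\sigma=\Pi_\sigma P_\sigma^{-1},\qquad Q_\sigma=\tfrac12(B_\sigma+B_\sigma^T). \tag{1.3}$$
Thus $B_\sigma r$ is the correction obtained from the residual $r$ when each processor, without communicating, makes one SOR sweep through its list. This is often called a hybrid sweep (see, e.g., [2]). For two layers we study
$$M^{-1}=\tfrac12(Q_\sigma+Q_\tau). \tag{1.4}$$
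If both are complete, this has the form (1.2). If moreover $p=1$, it is the preconditioner of [5], Thm 3.4, with two pairs.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $D^{-1}A$, so that $\lambda_1\le1\le\lambda_n$. The closest earlier results concern $p=1$ and $\omega=1$. With independent random choices of the unknown, $n$ relaxations reduce the expected energy by the factor $(1-\lambda_1/n)^n$ [8]. A fixed ordering can be slower by a factor of order $n^2$ [14], and symmetrizing the sweep does not remove this loss [15]. Oswald and Zhou [13], using an argument of Kashin based on the Kadison–Singer theorem [10], found an ordering that removes a fraction of the energy of order at least $\lambda_1/\lambda_n^2$ per sweep. Recently Li and Sun ([9], Prop. 4.1) proved, for $D=I$, that the average of $P_\sigma^{-T}P_\sigma^{-1}$ over all $n!$ orderings is at least $\frac12(A+\frac12I)^{-1}$. Here and below symmetric matrices are compared in the nonnegative definite order $\preceq$.

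We show that, at the price of a smaller absolute constant, *two* orderings can take the place of all $n!$, and that *one of the two may be prescribed arbitrarily*. The second needs to contain only a fixed fraction of the unknowns, and the result holds for any number of processors. Precisely, let $1\le p\le n$, let $\ell$ be an integer with $0\le\ell\le\lceil n/p\rceil$, and put
$$\theta=\min\{1,\;p(\ell+1)/n\}. \tag{1.5}$$
Then every balanced layer $\sigma$ has a companion $\tau$ of length at most $\ell$ such that, for $\omega=1$,
$$c\,\theta^2(D+A/p)^{-1}\preceq M^{-1}\preceq 2(D+A/p)^{-1}. \tag{1.6}$$
The upper bound holds for every convex combination of matrices $Q_\sigma$. So, for each matrix $A$, two layers already attain a fixed fraction of whatever any number of layers can attain.

In Section 2 we derive from the Kadison–Singer theorem a selection result that controls a sum of rank one matrices and a triangular matrix at the same time. In Section 3 we construct the companion and prove (1.6), together with its SOR version. In Section 4 we deduce bounds for the eigenvalues, for the m-step additive preconditioners and for the associated iterative methods. Finally, in Section 5 we show that for $\omega=1$ the dependence of the condition number on $p$ and $\ell$ is of the best possible order, and that no choice of $\omega$ can replace the companion.

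## 2 Selection Results

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|x\|_A^2=x^TAx$. The only deep result we use is the following form of the theorem of Marcus, Spielman and Srivastava [10].

**Theorem 2.1** (Kyng, Luh and Song [6])

*For any finite family of real vectors $u_j$ of the same dimension there are signs $\epsilon_j=\pm1$ such that*
$$\Big\|\sum_j\epsilon_ju_ju_j^T\Big\|\le4\,\Big\|\sum_j\|u_j\|^2u_ju_j^T\Big\|^{1/2}.$$

We need to choose one vector from each of a number of pairs. Statements of this kind are known (cf. [3]), and we include a proof of the version required.

**Lemma 2.1**

*Let the finite set $\Omega$ be divided into pairs. Let the vectors $w_a$, $a\in\Omega$, satisfy $\|\sum_aw_aw_a^T\|\le\beta$ and $\|w_a\|^2\le\beta'$. Then there is a set $S$, containing one element of each pair, such that*
$$\Big\|2\sum_{a\in S}w_aw_a^T-\sum_{a\in\Omega}w_aw_a^T\Big\|\le16\sqrt{\beta\beta'}. \tag{2.1}$$

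**Proof**

To the pair $(a,b)$ assign the stacked vector $u=(w_a+w_b,\,w_a-w_b)$. Then $\|u\|^2\le4\beta'$. The inner product of $u$ with $(x_1,x_2)$ is $w_a^T(x_1+x_2)+w_b^T(x_1-x_2)$, whence $\sum uu^T\preceq4\beta I$. Thm 2.1 gives signs with $\|\sum\epsilon\,uu^T\|\le16\sqrt{\beta\beta'}$. The symmetric part of the upper right block of $uu^T$ is $w_aw_a^T-w_bw_b^T$. We put $a$ in $S$ if the sign is $+1$, and $b$ otherwise. □

From now on
$$\delta=10^{-6},\qquad K=2\delta^{-2}. \tag{2.2}$$
The next proof uses repeated halving with summable errors, as in [11]. The use of the Kadison–Singer theorem to bound a triangular matrix goes back to Kashin's argument in [13]. Here the two tasks must be carried out by a single selection, and for this we factor the matrix anew at every step.

**Theorem 2.2**

*Let $q=2^d$, and let $\Omega$ be the disjoint union of sets $\Omega_i$, $i=1(1)n$, of $q$ elements each. Let the vectors $\xi_a$, $a\in\Omega$, satisfy*
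$$\|\xi_a\|^2\le\delta,\qquad X:=q^{-1}\sum_{a\in\Omega}\xi_a\xi_a^T\preceq2I.$$
*Let $\Gamma$ be a real matrix indexed by $\Omega$ such that, with $G=\Gamma+\Gamma^T$,*
$$G\succeq0,\qquad G_{aa}\le1,\qquad|\Gamma_{ab}|\le|G_{ab}|,\qquad\|\Gamma\|\le2q. \tag{2.3}$$
*Then there is a set $S$, containing exactly one element of each $\Omega_i$, such that*
$$\Big\|\sum_{a\in S}\xi_a\xi_a^T-X\Big\|\le\frac12,\qquad\|\Gamma_S\|\le K, \tag{2.4}$$
*where $\Gamma_S$ is the principal submatrix of $\Gamma$ on $S$.*

**Proof**

Put $e_j=62\sqrt\delta\sum_{t=j+1}^d2^{-t/4}$. Since $\sum_{t\ge1}2^{-t/4}<6$, we have $e_j<\frac12$. We construct sets $\Omega=S_d\supset\dots\supset S_0$, where $S_j$ has $2^j$ elements in each $\Omega_i$, so that
$$X_j=2^{-j}\sum_{a\in S_j}\xi_a\xi_a^T,\qquad\Gamma_j=2^{-j}\Gamma_{S_j}$$
satisfy
$$\|X_j-X\|\le e_j,\qquad\|\Gamma_j\|\le(\tfrac12+e_j)K. \tag{2.5}$$
This holds for $j=d$, and for $j=0$ it implies (2.4).

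Suppose that (2.5) holds for some $j\ge1$. The matrix $G_j=\Gamma_j+\Gamma_j^T$ is nonnegative definite, has norm at most $2K$, and has diagonal entries at most $2^{-j}$. Hence $(G_j^2)_{aa}\le2K2^{-j}$. By (2.3), every row and every column of $\Gamma_j$ has norm at most $(2K2^{-j})^{1/2}$.

Let $\Gamma_j=U_1\Sigma U_2^T$ be a singular value decomposition. Let $\phi_a$ and $\psi_a$ be the columns of $K^{-1/2}\Sigma^{1/2}U_1^T$ and $K^{-1/2}\Sigma^{1/2}U_2^T$, respectively. Then
$$(\Gamma_j)_{ab}=K\phi_a^T\psi_b,\qquad\sum_{a\in S_j}\phi_a\phi_a^T=\sum_{a\in S_j}\psi_a\psi_a^T=\Sigma/K\preceq I. \tag{2.6}$$
By the Cauchy–Schwarz inequality,
$$\|\phi_a\|^2=K^{-1}(U_1\Sigma U_1^T)_{aa}\le K^{-1}(\Gamma_j\Gamma_j^T)_{aa}^{1/2}\le\delta\,2^{-j/2},$$
and the same bound holds for $\|\psi_a\|^2$.

Divide each $S_j\cap\Omega_i$ into pairs and apply Lemma 2.1 to $w_a=(2^{-j/2}\xi_a,\phi_a,\psi_a)$. The norm of a nonnegative definite block matrix is at most the sum of the norms of its diagonal blocks. So we may take $\beta=5$ and $\beta'=3\delta2^{-j/2}$, and the right side of (2.1) is at most $e_{j-1}-e_j$.

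Call the selected set $S_{j-1}$. The first diagonal block in (2.1) gives $\|X_{j-1}-X_j\|\le e_{j-1}-e_j$. The other two blocks, together with (2.6), give
$$\|\Gamma_{j-1}\|\le K\Big\|2\sum_{a\in S_{j-1}}\phi_a\phi_a^T\Big\|^{1/2}\Big\|2\sum_{a\in S_{j-1}}\psi_a\psi_a^T\Big\|^{1/2}\le\|\Gamma_j\|+K(e_{j-1}-e_j).$$
Thus (2.5) holds for $j-1$. □

## 3 Companion Splittings

In this section it is enough that $A$ be symmetric nonnegative definite with positive diagonal. We set
$$\alpha=\omega^{-1}>\tfrac12,\qquad\eta=\min\{1,2-\omega\},\qquad W=\alpha D+A/p. \tag{3.1}$$
Replacing $A$ by $D^{-1/2}AD^{-1/2}$ transforms $B_\sigma$, $Q_\sigma$ and $W^{-1}$ by the same congruence. So in all proofs, and in the three lemmas below, we take $D=I$. Then
$$|a_{ij}|\le1,\qquad\|A\|\le n,\qquad|(Ax)_i|\le\|x\|_A. \tag{3.2}$$

**Lemma 3.1**

*Let $\sigma$ be any layer, let $y=B_\sigma r$, and let $y^\nu$ be the restriction of $y$ to the $\nu$-th list, extended by zeros. Then*
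$$r^TQ_\sigma r=r^Ty=\frac12\Big[(2\alpha-1)\|y\|^2+\sum_{\nu=1}^p\|y^\nu\|_A^2\Big], \tag{3.3}$$
*and $0\preceq Q_\sigma\preceq2\eta^{-1}W^{-1}$.*

**Proof**

We have $P_\sigma y=\Pi_\sigma r$ and $\Pi_\sigma y=y$, so $r^Ty=y^TP_\sigma y$. Since $2y^TL_\sigma y=\sum_\nu\|y^\nu\|_A^2-\|y\|^2$, (3.3) follows. Moreover, $\sum_\nu\|y^\nu\|_A^2\ge\|y\|_A^2/p$ and $2\alpha-1\ge\eta\alpha$. Hence $r^Ty\ge\frac\eta2y^TWy$, and
$$(r^Ty)^2\le(r^TW^{-1}r)(y^TWy)\le2\eta^{-1}(r^TW^{-1}r)(r^Ty).\qquad\square$$

The next lemma is the reason why the first layer may be arbitrary. It controls each single entry of $L_\sigma y$ in every ordering, although $\|L_\sigma\|$ may be large.

**Lemma 3.2**

*Let $\sigma$ be a complete layer, let $y,v\in\mathbb R^n$, and put $u=L_\sigma y$. Then for $i=1(1)n$*
$$u_i^2\le2\|y\|^2+4\|y\|\,\|u-Av\|+4\|v\|_A^2. \tag{3.4}$$

**Proof**

Let $x$ be the restriction of $y$ to the predecessors of $i$ in its list. Then $u_i=(Ax)_i$, so $u_i^2\le\|x\|_A^2$. These predecessors form an initial segment of the list, and therefore $2x^Tu=2x^TL_\sigma x=\|x\|_A^2-\|x\|^2$. Thus
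$$\begin{aligned}\|x\|_A^2&=\|x\|^2+2x^T(u-Av)+2x^TAv\\&\le\|y\|^2+2\|y\|\,\|u-Av\|+\tfrac12\|x\|_A^2+2\|v\|_A^2,\end{aligned}$$
which gives (3.4). □

**Lemma 3.3**

*Let $u,g_1,\dots,g_T\in\mathbb R^n$ with $g_1=0$. Then*
$$\max_s\|g_s\|_A^2\le4\Big(\sum_{s=1}^T\|u-Ag_s\|^2\Big)^{1/2}\Big(\sum_{s=1}^{T-1}\|g_{s+1}-g_s\|^2\Big)^{1/2}. \tag{3.5}$$

**Proof**

By diagonalizing $A$ and using the Cauchy–Schwarz inequality, it suffices to treat the scalar case $A=\lambda>0$. Put $w_s=g_s-u/\lambda$ and $f(w)=w|w|$. For real $w,w'$,
$$\tfrac12(w-w')^2\le|f(w)-f(w')|\le(|w|+|w'|)\,|w-w'|.$$
Consequently
$$\tfrac12g_s^2\le|f(w_s)-f(w_1)|\le\sum_{t<T}|f(w_{t+1})-f(w_t)|\le2\Big(\sum_tw_t^2\Big)^{1/2}\Big(\sum_{t<T}(g_{t+1}-g_t)^2\Big)^{1/2}.$$
Multiplication by $2\lambda$ gives (3.5). □

We can now prove the basic result. The idea is to give each unknown of the second layer a processor and a time, and to replace the accumulated correction of each processor by a smoothed path $g_s$. If both layers produce small corrections, then the $i$-th entry of $L_\sigma y-Ag_s$ is small at the time assigned to $i$. The selection of Section 2 makes these sampled entries representative of all entries at all times.

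**Theorem 3.1**

*There is an absolute constant $c>0$ with the following property. Let $A$ be symmetric nonnegative definite with positive diagonal $D$, let $1\le p\le n$ and $0\le\ell\le\lceil n/p\rceil$, and let $\theta$ be given by (1.5). For every balanced layer $\sigma$ there is a layer $\tau$ of length at most $\ell$ such that*
$$4c\,\theta^2\,r^TW^{-1}r\le\alpha\big(\|B_\sigma r\|_D^2+\|B_\tau r\|_D^2\big) \tag{3.6}$$
*for all $r\in\mathbb R^n$ and all $\omega\in(0,2)$. If $\ell=\lceil n/p\rceil$, then $\tau$ can be taken complete.*

We call such a layer $\tau$ a *companion* of $\sigma$.

**Proof**

Appending unused indices to the lists of $\tau$ leaves the old entries of $B_\tau r$ unchanged, so it preserves (3.6). The last assertion therefore follows from the first. Put $\ell_0=8/\delta$. We distinguish two cases.

*Case I: $\ell<\ell_0$.* Take $\tau$ empty and let $y=B_\sigma r$. By (3.2), $\|L_\sigma\|\le2n/p$, so $\|r\|\le(\alpha+2n/p)\|y\|\le5\alpha(n/p)\|y\|$. Since $\theta\le p\ell_0/n$,
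$$r^TW^{-1}r\le\alpha^{-1}\|r\|^2\le25\ell_0^2\,\theta^{-2}\alpha\|y\|^2.$$

*Case II: $\ell\ge\ell_0$.* Let $q$ be the least power of $2$ with $q\ge n$, and put
$$T=\Big\lfloor\frac{\ell q}{2n}\Big\rfloor,\qquad\bar\ell=\frac{nT}q,\qquad\gamma=\frac{pT}q,\qquad R=I-\frac Aq.$$
We have $\ell q/(2n)\ge2$ and $p\ell\le2n$. Together with (3.2), this gives
$$\ell/4\le\bar\ell\le\ell/2,\qquad\theta/8\le\gamma\le1,\qquad0\preceq R\preceq I. \tag{3.7}$$
Let $\Omega_i$ consist of the $pT$ triples $(i,\nu,s)$, $\nu=1(1)p$, $s=1(1)T$, and of $q-pT$ further elements, which we call idle. Selecting $(i,\nu,s)$ will mean that unknown $i$ is relaxed by processor $\nu$ at time $s$. We first define the data for Thm 2.2.

**(a) The matrix $\Gamma$.** Let the entry of $G$ in row $(i,\nu,s)$ and column $(j,\nu,t)$ be
$$(AR^{|s-t|})_{ij},$$
and let all other entries be zero. Order the triples lexicographically by $(\nu,s,i)$, and put the idle elements last. Let $\Gamma$ be the strictly lower triangular part of $G$ plus half of its diagonal.

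After diagonalizing $A$, the matrix $G$ becomes a direct sum of zero blocks and matrices $\lambda(\varrho^{|s-t|})_{s,t}$, with $\varrho=1-\lambda/q\in[0,1]$. These are nonnegative definite, so $G\succeq0$. Clearly $G_{aa}\le1$ and $|\Gamma_{ab}|\le|G_{ab}|$.

The part of $\Gamma$ with $s=t$ is block diagonal. Its blocks have order $n$ and entries of modulus at most $1$, so its norm is at most $n\le q$. The remaining part is, for each $\nu$, block Toeplitz with blocks $AR^k$, $k\ge1$. Diagonalizing $A$ bounds its norm by $\max_\lambda\sum_{k\ge1}\lambda(1-\lambda/q)^k\le q$. Thus (2.3) holds.

**(b) The vectors $\xi_a$.** Consider the linear space of pairs $(y,g)$, where $y\in\mathbb R^n$ and $g=(g_{\nu s})$ is a family of vectors in $\mathbb R^n$ with $g_{\nu1}=0$, $\nu=1(1)p$. Write $u=L_\sigma y$, put $\Lambda=104/\delta$, and define the quadratic forms
$$F=\frac1q\sum_{\nu=1}^p\sum_{s=1}^T\|u-Ag_{\nu s}\|^2,\qquad V=q\sum_{\nu=1}^p\sum_{s=1}^{T-1}\|g_{\nu,s+1}-g_{\nu s}\|^2,$$
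$$N=F+\Lambda^2\big(V+\|y\|^2/\gamma\big).$$
The form $N$ is positive definite, and we use it as the squared norm on this space. Let $\bar g$ be the mean of the $pT$ vectors $g_{\nu s}$. Convexity, Lemma 3.3 and the Cauchy–Schwarz inequality give
$$\|u-A\bar g\|^2\le F/\gamma,\qquad p\|\bar g\|_A^2\le\sum_{\nu=1}^p\max_s\|g_{\nu s}\|_A^2\le4\sqrt{FV}. \tag{3.8}$$

For $a=(i,\nu,s)$ define the linear functional
$$f_a(y,g)=(u-Ag_{\nu s})_i,$$
and put $f_a=0$ if $a$ is idle. Then $q^{-1}\sum_af_a^2=F\le N$. By Lemma 3.2 with $v=\bar g$ and by (3.8),
$$u_i^2\le2\|y\|^2+4\|y\|\sqrt{F/\gamma}+16\sqrt{FV}\le22N/\Lambda.$$
Also $(Ag_{\nu s})_i^2\le4\sqrt{FV}\le4N/\Lambda$. Hence
$$f_a^2\le52N/\Lambda=\tfrac\delta2N. \tag{3.9}$$

Let $\xi_a'$ be the vector representing $f_a$ in a basis that is orthonormal for $N$. Let $\xi_a''\in\mathbb R^p$ be $\bar\ell^{-1/2}$ times the $\nu$-th unit vector if $a=(i,\nu,s)$, and zero if $a$ is idle. Then
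$$\|\xi_a'\|^2\le\tfrac\delta2,\qquad q^{-1}\sum_a\xi_a'\xi_a'^T\preceq I,\qquad\|\xi_a''\|^2\le\tfrac4\ell\le\tfrac\delta2,\qquad q^{-1}\sum_a\xi_a''\xi_a''^T=I.$$
So the vectors $\xi_a=(\xi_a',\xi_a'')$ satisfy the hypotheses of Thm 2.2.

**(c) The layer $\tau$.** Let $S$ be given by Thm 2.2. If $(i,\nu,s)\in S$, put $s_i=s$ and place $i$ in the $\nu$-th list of $\tau$. Sort each list by $(s_i,i)$. Unknowns whose selected element is idle are omitted. None of these choices involves $\omega$.

By the second diagonal block in (2.4), each list has at most $\frac32\bar\ell\le\ell$ elements. By the first block, $\sum_{a\in S}f_a^2\ge F-\frac12N$, that is,
$$F\le2\sum_{a\in S}f_a(y,g)^2+\Lambda^2\big(V+\|y\|^2/\gamma\big)\qquad\text{for all }(y,g). \tag{3.10}$$
We identify $S$ with $\{1,\dots,n\}$, so that $\Gamma_S$ is a matrix of order $n$ with $\|\Gamma_S\|\le K$.

**(d) The estimate.** Fix $r$ and $\omega$, and put
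$$y=B_\sigma r,\qquad z=B_\tau r,\qquad E=\|y\|^2+\|z\|^2.$$
Let $z_{\nu t}$ be the restriction of $z$ to the unknowns assigned to processor $\nu$ at time $t$, with $z_{\nu t}=0$ for $t>T$. For $s\ge1$ define
$$g_{\nu s}=\sum_{t<s}(I-R^{s-t})z_{\nu t},\qquad h_{\nu s}=\sum_{t\le s}R^{s-t}z_{\nu t}.$$
Then $g_{\nu1}=0$ and $g_{\nu,s+1}-g_{\nu s}=q^{-1}Ah_{\nu s}$. We have $q^{-1}A^2=A(I-R)\preceq A(I-R^2)$, and
$$\sum_{s\ge\max(t,t')}A(I-R^2)R^{2s-t-t'}=AR^{|t-t'|}.$$
Therefore
$$V\le\sum_\nu\sum_{s=1}^\infty h_{\nu s}^TA(I-R^2)h_{\nu s}=\sum_\nu\sum_{t,t'}z_{\nu t}^TAR^{|t-t'|}z_{\nu t'}=2z^T\Gamma_Sz\le2KE. \tag{3.11}$$

Next let $a=(i,\nu,s)\in S$. With the sum taken over the predecessors $j$ of $i$ in its list of $\tau$,
$$(L_\tau z)_i-(Ag_{\nu s})_i=\sum_j(AR^{s-s_j})_{ij}z_j=(\Gamma_Sz)_i-\tfrac12z_i.$$
The equations of the two sweeps are $r=\alpha y+u$ and $r_i=\alpha z_i+(L_\tau z)_i$. Subtracting them gives
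$$f_a(y,g)=(\alpha-\tfrac12)z_i+(\Gamma_Sz)_i-\alpha y_i.$$
Since $\alpha>\frac12$, it follows that
$$\sum_{a\in S}f_a(y,g)^2\le\big[(\alpha+K)\|z\|+\alpha\|y\|\big]^2\le2(1+2K)^2\alpha^2E. \tag{3.12}$$
From (3.10)–(3.12) we obtain
$$F\le C_1\alpha^2E/\gamma,\qquad C_1=4(1+2K)^2+4\Lambda^2(2K+1). \tag{3.13}$$

Finally,
$$r^TW^{-1}r=\min_x\big\{\alpha^{-1}\|r-Ax\|^2+p\|x\|_A^2\big\},$$
because the convex function on the right is stationary at $x=p^{-1}W^{-1}r$ and has the stated value there. Taking $x=\bar g$ and using $r=\alpha y+u$, (3.8), (3.11) and (3.13), we find
$$r^TW^{-1}r\le2\alpha\|y\|^2+\frac{2F}{\alpha\gamma}+4\sqrt{FV}\le\big(2+2C_1+4\sqrt{2KC_1}\big)\frac{\alpha E}{\gamma^2}.$$
As $\gamma\ge\theta/8$, this proves (3.6) in Case II. We take for $c$ the smaller of the constants from the two cases. □

**Theorem 3.2**

*Under the assumptions of Thm 3.1, let $\tau$ be a companion of $\sigma$. Then, for every $\omega\in(0,2)$, the preconditioner (1.4) satisfies*
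$$c\,\eta\,\theta^2\,(\omega^{-1}D+A/p)^{-1}\preceq M^{-1}\preceq2\eta^{-1}(\omega^{-1}D+A/p)^{-1}, \tag{3.14}$$
*where $\eta=\min\{1,2-\omega\}$. The upper bound also holds for every convex combination of matrices $Q_{\sigma'}$, taken over any layers $\sigma'$ on $p$ processors.*

**Proof**

The upper bounds follow from Lemma 3.1. By (3.3),
$$r^TM^{-1}r\ge\tfrac14\eta\alpha\big(\|B_\sigma r\|^2+\|B_\tau r\|^2\big),$$
and (3.6) gives the lower bound. □

**Remarks**

(i) For $p=1$, $\ell=n$, $\omega=1$ and $D=I$, inequality (3.6) says that every ordering $\sigma$ has a companion ordering $\tau$ with
$$P_\sigma^{-T}P_\sigma^{-1}+P_\tau^{-T}P_\tau^{-1}\succeq4c\,(I+A)^{-1}.$$
This is the two-term counterpart of the inequality of [9] quoted in the Introduction. The constant in [9] is, of course, far better.

(ii) The bound on the length of $\sigma$ was used only in Case I. For $\ell\ge\ell_0$ any complete layer is allowed.

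(iii) Apart from matrix factorizations, the construction consists of $\lceil\log_2n\rceil$ applications of Thm 2.1, each to $O(n^2)$ vectors of dimension $O(n^2)$. For rational data, such signs can be found in deterministic polynomial time with a larger absolute constant in place of $4$ [4]. A larger constant changes only $\delta$. The construction nevertheless costs more than solving (1.1), and $c$ is very small. The theorems determine what these preconditioners can achieve. They do not yet provide a practical way to choose the companion.

## 4 m-Step Additive Preconditioners

We return to positive definite $A$ and take $\omega=1$. Throughout this section $p$, $\ell$, $\theta$, $c$ and the balanced layer $\sigma$ are as in Thm 3.1. The eigenvalues of $M^{-1}A$ are denoted by $\mu_1\le\dots\le\mu_n$, and $\kappa(M^{-1}A)=\mu_n/\mu_1$. Following [5], Section 3, we form the extrapolated m-step preconditioner
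$$\hat M=2pM,\qquad\hat H=I-\hat M^{-1}A,\qquad\hat M_m=\hat M(I+\hat H+\dots+\hat H^{m-1})^{-1},\quad m\ge1. \tag{4.1}$$

**Theorem 4.1**

*If $\tau$ is a companion of $\sigma$, then*
$$c\,\theta^2\frac{p\lambda_j}{p+\lambda_j}\le\mu_j\le2\,\frac{p\lambda_j}{p+\lambda_j},\qquad j=1(1)n. \tag{4.2}$$
*Moreover, $\hat M_m$ is positive definite for every $m\ge1$, and*
$$\kappa(M^{-1}A)\le\frac{4\min\{p,\lambda_n\}}{c\,\theta^2\lambda_1},\qquad\kappa(\hat M_m^{-1}A)\le1+\frac{4p}{c\,\theta^2m\lambda_1}. \tag{4.3}$$

**Proof**

The eigenvalues of $W^{-1}A$ are $p\lambda_j/(p+\lambda_j)$, so (4.2) follows from (3.14) and the Courant–Fischer theorem. Since $\lambda_1\le1\le p$, these numbers lie between $\lambda_1/2$ and $\min\{p,\lambda_n\}$. This gives the first bound in (4.3).

It also shows that the eigenvalues of $\hat H$ lie in $(0,1-t]$, where $t=c\theta^2\lambda_1/(4p)$. The matrix $\hat H$ is self-adjoint in the $A$-inner product, and $\hat M_m^{-1}A=I-\hat H^m$. Hence $\hat M_m$ is positive definite, and
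$$\kappa(\hat M_m^{-1}A)\le\frac1{1-(1-t)^m}\le1+\frac1{mt}.\qquad\square$$

In particular, if $\theta$ is bounded below, the Conjugate Gradient method preconditioned by $M$ reduces the $A$-norm of the error by a factor $\varepsilon$ in $O(\sqrt{p/\lambda_1}\,\log(2/\varepsilon))$ steps. This bound does not depend on $\lambda_n$, and each application of $M^{-1}$ requires $O(n/p)$ relaxations per processor.

The companion also improves the stationary methods, without any symmetrization.

**Theorem 4.2**

*(i) If $\tau$ is a companion of $\sigma$, then the iteration matrix $H=I-\frac1{2p}(B_\sigma+B_\tau)A$ of the extrapolated additive method satisfies*
$$\|H\|_A^2\le1-c\,\theta^2\lambda_1/p. \tag{4.4}$$

*(ii) Let $p=1$ and let $\tau$ be a companion of the reverse of $\sigma$. Then the Gauss–Seidel sweep $\sigma$, followed by the relaxation of the at most $\ell$ unknowns of $\tau$, satisfies*
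$$\|(I-B_\tau A)(I-B_\sigma A)\|_A^2\le1-\tfrac13c\,\theta^2\lambda_1. \tag{4.5}$$

**Proof**

Let $e\in\mathbb R^n$ and $r=Ae$. Then $r^TW^{-1}r\ge\frac12\lambda_1\|e\|_A^2$. For any layer $\sigma'$, (3.3) gives
$$\|e-p^{-1}B_{\sigma'}r\|_A^2\le\|e\|_A^2-p^{-1}\|B_{\sigma'}r\|^2. \tag{4.6}$$
We average (4.6) over $\sigma'=\sigma,\tau$ and use convexity and (3.6). This proves (i).

For (ii), put $y=B_\sigma r$, $z=B_\tau(r-Ay)$ and $\tilde r=r-Wy$. By (4.6), the two sweeps decrease $\|e\|_A^2$ by at least $\|y\|^2+\|z\|^2$. Since $W=I+A=P_\sigma+P_\sigma^T$, we have
$$\tilde r=-P_\sigma^Ty,\qquad\tilde r^TW^{-1}\tilde r=r^TW^{-1}r.$$
The reverse sweep therefore maps $\tilde r$ to $-y$. Also $B_\tau\tilde r=z-B_\tau y$, and $\|B_\tau\|\le2$ by (3.3). Applying (3.6) to $\tilde r$ gives
$$4c\,\theta^2\,r^TW^{-1}r\le\|y\|^2+(\|z\|+2\|y\|)^2\le6(\|y\|^2+\|z\|^2),$$
and (4.5) follows. □

Thus appending a fixed fraction of a sweep to *any* given Gauss–Seidel ordering yields a deterministic periodic method whose guaranteed rate is within a constant factor of the bound for the randomized method of [8].

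## 5 Optimum Overlap and the Role of the Relaxation Parameter

The unknowns of the companion are relaxed twice, so $\ell$ measures the overlap per processor. To see that the dependence on the overlap is the right one, we use the matrices
$$A(\varepsilon)=\varepsilon I+(1-\varepsilon)\mathbf 1\mathbf 1^T,\qquad0<\varepsilon<1,\quad n\ge2, \tag{5.1}$$
where $\mathbf 1$ is the vector of ones. They were used in [14] and [7] to compare cyclic and random orderings. Here $D=I$, and $\lambda_1=\varepsilon$ has as eigenspace the vectors with zero sum.

**Theorem 5.1**

*Let $\omega=1$, $n\ge2$, $1\le p\le n$ and $0\le\ell\le\lceil n/p\rceil$. For all sufficiently small $\varepsilon>0$, the matrix $A=A(\varepsilon)$ has the following property. For every balanced layer $\sigma$ and every layer $\tau$ of length at most $\ell$,*
$$\mu_1\le10\,\theta^2\lambda_1,\qquad\mu_n\ge\frac p5,\qquad\kappa(M^{-1}A)\ge\frac p{50\,\theta^2\lambda_1}. \tag{5.2}$$

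**Proof**

There are finitely many pairs of layers, so we may fix one. The matrix $M^{-1}$ is continuous in $\varepsilon$ on $[0,1)$. At $\varepsilon=0$, a sweep through a list $i_1,\dots,i_k$ gives $y_{i_1}=r_{i_1}$ and $y_{i_j}=r_{i_j}-r_{i_{j-1}}$ for $j\ge2$. By (3.3), this list contributes
$$\frac12\Big[r_{i_1}^2+\sum_{j=2}^k(r_{i_j}-r_{i_{j-1}})^2+r_{i_k}^2\Big] \tag{5.3}$$
to the quadratic form of its layer.

For $r=\mathbf 1$, each nonempty list contributes $1$, and $\sigma$ has at least $p/2$ nonempty lists. Hence $\mathbf 1^TM^{-1}\mathbf 1\ge p/4$ at $\varepsilon=0$. Since $\mathbf 1^TA^{-1}\mathbf 1\to1$ as $\varepsilon\to0$, we get
$$\mu_n\ge\frac{\mathbf 1^TM^{-1}\mathbf 1}{\mathbf 1^TA^{-1}\mathbf 1}\ge\frac p5$$
for small $\varepsilon$.

If $\theta>\frac12$, Lemma 3.1 gives $\mu_1\le2\lambda_1\le8\theta^2\lambda_1$. Let then $\theta\le\frac12$. Deleting the at most $p\ell$ indices of $\tau$ from the lists of $\sigma$ leaves at most $p(\ell+1)$ runs of consecutive elements, of total length at least $n-p\ell$. The longest run has $k$ elements, where
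$$k+1\ge\frac{n+p}{p(\ell+1)}>\frac1\theta\ge2.$$
Let $r$ take the values $\sin(2\pi j/(k+1))$, $j=1(1)k$, along this run, and let it vanish elsewhere. Then $r\ne0$, $\mathbf 1^Tr=0$ and $B_\tau r=0$. By (5.3), at $\varepsilon=0$,
$$r^TM^{-1}r=\sin^2\!\Big(\frac\pi{k+1}\Big)\|r\|^2\le\pi^2\theta^2\|r\|^2.$$
Since $r^TA^{-1}r=\|r\|^2/\varepsilon$ and $\pi^2<10$, it follows that $\mu_1\le10\theta^2\varepsilon$ for small $\varepsilon$. □

Thms 4.1 and 5.1 together determine the worst case. For $\omega=1$, $n\ge2$ and every balanced layer $\sigma$,
$$\sup_A\ \min_\tau\ \lambda_1\,\kappa(M^{-1}A)\ \asymp\ p\,\max\Big\{1,\frac n{p(\ell+1)}\Big\}^2, \tag{5.4}$$
with absolute constants. Here $A$ ranges over the symmetric positive definite matrices of order $n$, and $\tau$ over the layers of length at most $\ell\le\lceil n/p\rceil$. The value is of order $n^2/p$ without overlap, and of order $p$ as soon as a fixed fraction of the unknowns may be relaxed twice.

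It remains to ask whether a single layer could do as well if $\omega$ were optimized, as is done in [1] and [5]. It cannot.

**Theorem 5.2**

*Let $A=A(\varepsilon)$, and let the complete layer $\sigma$ contain a list of $k\ge3$ elements. Then, for every $\omega\in(0,2)$, the smallest eigenvalue of $Q_\sigma A$ is at most*
$$\frac\varepsilon{1-\varepsilon}\,\tan\frac\pi k. \tag{5.5}$$

**Proof**

Number the list $1,\dots,k$ and put $v_j=\sin(2\pi(j-1)/k)$. Let $y_j=v_{j+1}-v_j$, $j=1(1)k$, and regard $v$ and $y$ as vectors supported on the list. Both have zero sum, and
$$\sum_{t<j}y_t=v_j,\qquad\|y\|^2=4\sin^2(\pi/k)\|v\|^2,\qquad y^Tv=-\tfrac12\|y\|^2.$$
Hence $r=P_\sigma y=\alpha y+(1-\varepsilon)v$ has zero sum. With $\beta=\alpha-\frac12(1-\varepsilon)>0$ we find
$$r^TQ_\sigma r=\beta\|y\|^2,$$
$$\|r\|^2=\Big[\beta^2+\frac{(1-\varepsilon)^2}4\cot^2\frac\pi k\Big]\|y\|^2\ge\beta(1-\varepsilon)\cot\frac\pi k\;\|y\|^2.$$
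Since $r^TA^{-1}r=\|r\|^2/\varepsilon$, the quotient $r^TQ_\sigma r/r^TA^{-1}r$ is at most (5.5). □

For $p=1$, $n\ge5$ and $A=A(\frac12)$, the SOR-additive method therefore has spectral radius at least $1-\tan(\pi/n)$, for every ordering and every $\omega\in(0,2)$. On the same matrix, by (4.4), the average of any Gauss–Seidel sweep and its complete companion has convergence factor at most $(1-c/2)^{1/2}$, independently of $n$.

## References

[1] L.M. Adams and E.G. Ong, Additive Polynomial Preconditioners for Parallel Computers, *Parallel Computing*, **9**, (1988/89), 333–345.

[2] A.H. Baker, R.D. Falgout, Tz.V. Kolev and U.M. Yang, Multigrid Smoothers for Ultraparallel Computing, *SIAM J. Sci. Comput.*, **33**, (2011), 2864–2887.

[3] M. Bownik and I. Londner, On Syndetic Riesz Sequences, *Israel J. Math.*, **233**, (2019), 113–131.

[4] E. Ezeunala and H. Jiang, Kadison–Singer in Deterministic Polynomial Time, arXiv:2609.17266, (2026).

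[5] A. Hadjidimos and A.K. Yeyios, On Multisplitting Methods and m-Step Preconditioners for Parallel and Vector Machines, Technical Report CSD-TR-92-060, Purdue University, 1992.

[6] R. Kyng, K. Luh and Z. Song, Four Deviations Suffice for Rank 1 Matrices, *Adv. Math.*, **375**, (2020), 107366.

[7] C.-P. Lee and S.J. Wright, Random Permutations Fix a Worst Case for Cyclic Coordinate Descent, *IMA J. Numer. Anal.*, **39**, (2019), 1246–1275.

[8] D. Leventhal and A.S. Lewis, Randomized Methods for Linear Constraints: Convergence Rates and Conditioning, *Math. Oper. Res.*, **35**, (2010), 641–654.

[9] X. Li and R. Sun, Tight Complexity of Randomly Permuted Coordinate Descent, arXiv:2612.09654, (2026).

[10] A.W. Marcus, D.A. Spielman and N. Srivastava, Interlacing Families II: Mixed Characteristic Polynomials and the Kadison–Singer Problem, *Ann. of Math.*, **182**, (2015), 327–350.

[11] S. Nitzan, A. Olevskii and A. Ulanovskii, Exponential Frames on Unbounded Sets, *Proc. Amer. Math. Soc.*, **144**, (2016), 109–118.

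[12] D.P. O'Leary and R.E. White, Multisplittings of Matrices and Parallel Solution of Linear Systems, *SIAM J. Alg. Disc. Meth.*, **6**, (1985), 630–640.

[13] P. Oswald and W. Zhou, Random Reordering in SOR-Type Methods, *Numer. Math.*, **135**, (2017), 1207–1220.

[14] R. Sun and Y. Ye, Worst-Case Complexity of Cyclic Coordinate Descent: $O(n^2)$ Gap with Randomized Version, *Math. Program.*, **185**, (2021), 487–520.

[15] P. Xiao, Z. Xiao and R. Sun, Understanding Limitation of Two Symmetrized Orders by Worst-Case Complexity, arXiv:1910.04366, (2019).
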